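\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, booktabs, enumitem, natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Gaussian Boundary Inference without Localisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{lawford26} tests normality within a hypergeometric family of distribution functions and shows that the standardised minimum-distance fit improvement $\widetilde T_n$ has null limit $\frac12\delta_0+\frac12\chi_1^2$. I give a short, self-contained proof. Every sample satisfies
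\[
 (1-\varepsilon_n)\,\widetilde T_n\;\le\;\max\{0,S_n\}^2\;\le\;(1+\varepsilon_n)\,\widetilde T_n,
\]
where, under the null, $S_n$ is a standardised sum of bounded i.i.d.\ variables and $\E[\varepsilon_n^2]=O(n^{-1})$. The theorem then follows from the scalar central limit theorem. The proof needs no consistency or rate result for the estimator, no weak convergence of processes, and no argmax theorem. It applies to every finite weighting measure that is not concentrated at the origin. The same comparison gives the limit of the estimator, convergence of the mass at zero, an error bound for the limiting approximation, and the null limits of the mean/SD and median/IQR plug-in statistics.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

When a null hypothesis lies at the edge of a one-parameter model, about half of all large samples point out of the model, and the fit cannot then be improved. This is the familiar explanation of the limit $\frac12\delta_0+\frac12\chi_1^2$, where $\delta_0$ is the unit mass at zero. Turning it into a proof usually takes several preparatory steps, whose purpose is to confine the estimator to a region where the criterion is nearly quadratic. This paper removes those steps for the normality test of \citet{lawford26}.

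That test is built on the family
\begin{equation}\label{eq:family}
 G_c(z)=\frac12+z\,\frac{\Gamma(c-1/2)}{2\sqrt2\,\Gamma(c)}\,
 {}_1F_1\!\left(\frac12;c;-\frac{z^2}{2}\right),\quad c\ge c_0=\frac32,
\end{equation}
which starts at the standard normal distribution function $\Phi$ and has heavy tails for $c>c_0$. With $\widehat F_n$ the empirical distribution function and $\|\cdot\|$ the norm of $L^2(\nu)$, the statistic is
\[
 T_n=n\Bigl\{\|\widehat F_n-\Phi\|^2-\min_{c_0\le c\le c_U}\|\widehat F_n-G_c\|^2\Bigr\}.
\]
Lawford's main result, his Theorem~3.18, states that a known multiple $\widetilde T_n$ of $T_n$ converges to $\frac12\delta_0+\frac12\chi_1^2$ under the null. His proof obtains identification from tail asymptotics, and then establishes consistency, uniform convergence of the second derivative of the criterion, and tightness of the rescaled estimator. It finishes with Donsker's theorem and convergence of a localised criterion.

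The proof given here measures position along the family by the distance $r=\|G_c-\Phi\|$. Let $u$ be the unit tangent to the family at $\Phi$, and put $e=\widehat F_n-\Phi$. An integral formula for $G_c$ shows that $\|G_c-\Phi-ru\|\le Mr^2$ over the whole parameter space, for a constant $M$. Expanding a square gives
\[
 \|\widehat F_n-\Phi\|^2-\|\widehat F_n-G_c\|^2=2\langle e,u\rangle\,r-(1+\theta)\,r^2,
 \quad |\theta|\le2M\|e\|.
\]
The bound on $\theta$ does not involve $c$, and it tends to zero with the sampling error. Hence the fit improvement lies between two parabolas in $r$, everywhere at once. Maximising the parabolas proves the theorem.

The form of the limit goes back to \citet{chernoff54}, with general treatments by \citet{shapiro85}, \citet{self_liang87}, \citet{geyer94} and \citet{andrews99,andrews01}. Minimum-distance theory in normed spaces is developed by \citet{pollard80} and \citet{millar84}. These theories cover far more models than mine, and they proceed by localising the minimiser before approximating the criterion or the model. \citet{lee_etal26} simplify the constrained quadratic problem that results, taking the local approximation and the $\sqrt n$ rate as their starting point. \citet{hjort_pollard93} avoid a separate localisation step for convex criteria; no convexity of the criterion is needed here.

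Three ideas in the argument have earlier sources. The closest is the device of \citet{spokoiny12}, who brackets a log-likelihood between a shrunk and a stretched quadratic and compares their maxima. His bracket is local, has additive error terms, and is paired with a concentration bound for the estimator. Describing a model by distance and direction from the null is the idea behind the locally conic parametrisation of \citet{dacunha_gassiat97}. The bound $Mr^2$ is a one-point version of the inequality by which \citet[Theorem~4.18]{federer59} characterises sets of positive reach. The contribution here is to combine these ideas into a bracket that is global and has no additive error. None of the results just mentioned, and none of Lawford's lemmas, is invoked in the proofs.

Section~\ref{sec:family} records the properties of $G_c$ that are needed. Section~\ref{sec:inference} states the comparison inequality, the main theorem and their consequences. Section~\ref{sec:plugin} treats estimated location and scale, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs, of which the first five make up the complete proof of the main theorem. Appendix~\ref{app:dependencies} lists what each result depends on.

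\section{The hypergeometric family}\label{sec:family}

Throughout, $t=c-c_0\ge0$, $\phi=\Phi'$, and ${}_1F_1(a;c;x)=\sum_{k\ge0}(a)_kx^k/\{(c)_k\,k!\}$, where $(a)_k=\Gamma(a+k)/\Gamma(a)$. The only fact about ${}_1F_1$ that I use is Euler's integral, which also appears in the proof of Lemma~3.8 of \citet{lawford26}.

\begin{lemma}[Integral representation]\label{lem:euler}
For $c\ge c_0$ and $z\in\R$,
\begin{equation}\label{eq:euler}
 G_c(z)=\frac12+\int_0^1 z\,\phi(zv)\,(1-v^2)^t\,dv.
\end{equation}
In particular, $G_{c_0}=\Phi$.
\end{lemma}

\noindent The parameter now enters only through an exponent. Put $L(v)=-\ln(1-v^2)$, so that $(1-v^2)^t=e^{-tL(v)}$, and define
\[
 \dot G(z)=-\int_0^1 z\,\phi(zv)\,L(v)\,dv.
\]

\begin{lemma}[Dependence on $c$]\label{lem:dependence}
There is a constant $B<\infty$ such that, for all $z\in\R$ and $c,c'\ge c_0$:
\begin{enumerate}[label=\textup{(\roman*)}]
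 \item $|\dot G(z)|\le B$ and $|G_c(z)-G_{c'}(z)|\le B\,|c-c'|$;
 \item $|G_c(z)-\Phi(z)-t\,\dot G(z)|\le Bt^2$;
 \item if $z\ne0$, then $z\,\dot G(z)<0$, and $t\mapsto|G_{c_0+t}(z)-\Phi(z)|$ is concave on $[0,\infty)$ and positive for $t>0$.
\end{enumerate}
\end{lemma}

\noindent Part~(ii) identifies $\dot G$ as the derivative of $G_c$ in $c$ at $c_0$, which Lawford writes as $\dot G_{c_0}$.

\section{Minimum-distance inference}\label{sec:inference}

\subsection{Criterion, estimator, and test statistic}

Let $\widehat F_n$ be the empirical distribution function of $Z_1,\ldots,Z_n$. The \emph{Gaussian null} is the hypothesis that the $Z_i$ are i.i.d.\ $\N(0,1)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $x_+=\max\{0,x\}$. On $\mathcal C=[c_0,c_U]$, set
\[
 Q_n(c)=\|\widehat F_n-G_c\|^2,\quad
 \widehat c_n\in\arg\min_{c\in\mathcal C}Q_n(c),\quad
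 T_n=n\{Q_n(c_0)-Q_n(\widehat c_n)\},
\]
where $\widehat c_n$ is any measurable choice of minimiser. The standardised statistic is $\widetilde T_n=(2H_{c_0}/\Omega_{c_0})\,T_n$, with $H_{c_0}=2\|\dot G\|^2$ and
\[
 \Omega_{c_0}=4\iint_{\R^2}\{\Phi(z\wedge y)-\Phi(z)\Phi(y)\}\,\dot G(z)\,\dot G(y)\,d\nu(z)\,d\nu(y).
\]

\subsection{Assumptions}

Two assumptions are maintained from here on.
\begin{enumerate}
 \item[(A1)] \textit{(Parameter space.)} $c_0<c_U<\infty$.
 \item[(A2)] \textit{(Weighting measure.)} $\nu$ is a finite Borel measure with $\nu(\R\setminus\{0\})>0$.
\end{enumerate}
Both follow from the hypotheses of Lawford's theorem, which require $\nu$ to be finite and to give mass to every tail. The positivity condition in (A2) cannot be weakened: since $G_c(0)=1/2$ for all $c$, a measure concentrated at zero makes $Q_n$ constant.

By Lemma~\ref{lem:dependence}, $Q_n$ is continuous, so its minimum is attained, and $0<\|\dot G\|<\infty$. Define
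\[
 u=\dot G/\|\dot G\|,\quad r_c=\|G_c-\Phi\|,\quad
 J(w)=\int_{[w,\infty)}\dot G(z)\,d\nu(z).
\]

\begin{lemma}[Positivity of the score variance]\label{lem:variance}
The function $J$ is bounded. It is not Lebesgue-almost everywhere constant on any open interval $I$ with $\nu(I\setminus\{0\})>0$. For $W\sim\N(0,1)$,
\[
 \Omega_{c_0}=4\Var J(W)>0.
\]
\end{lemma}

\subsection{Boundary inference}

The next lemma says that the chord from $\Phi$ to $G_c$ is close to the tangent vector of the same length.

\begin{lemma}[Chord bound]\label{lem:chord}
The map $c\mapsto r_c$ takes every value in $[0,r_{c_U}]$ on $\mathcal C$, and $r_{c_U}>0$. There is a finite constant $M\ge1/(2r_{c_U})$, depending only on $\nu$ and $c_U$, such that
\begin{equation}\label{eq:chord}
 \|G_c-\Phi-r_c\,u\|\le M r_c^2\quad\text{for all }c\in\mathcal C.
\end{equation}
\end{lemma}

\noindent This yields a deterministic comparison between the best fit along the family and the best fit along its tangent ray.

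\begin{proposition}[Global comparison]\label{prop:comparison}
For any $F\in L^2(\nu)$, put $e=F-\Phi$, $s=\langle e,u\rangle$, $\varepsilon=2M\|e\|$ and
\[
 \Delta=\|F-\Phi\|^2-\min_{c\in\mathcal C}\|F-G_c\|^2.
\]
Then $(1-\varepsilon)\,\Delta\le s_+^2\le(1+\varepsilon)\,\Delta$.
\end{proposition}

\noindent The main theorem is the case $F=\widehat F_n$. Let
\[
 S_n=\frac{2\sqrt n\,\langle\widehat F_n-\Phi,\dot G\rangle}{\sqrt{\Omega_{c_0}}},
 \quad \varepsilon_n=2M\,\|\widehat F_n-\Phi\|.
\]

\begin{theorem}[Null limit of the fit improvement]\label{thm:main}
For every sample,
\begin{equation}\label{eq:main}
 (1-\varepsilon_n)\,\widetilde T_n\le(S_n)_+^2\le(1+\varepsilon_n)\,\widetilde T_n.
\end{equation}
Under the Gaussian null,
\[
 \widetilde T_n\Rightarrow\frac12\delta_0+\frac12\chi_1^2,
 \quad
 T_n\Rightarrow\frac12\delta_0+\frac12\left(\frac{\Omega_{c_0}}{2H_{c_0}}\chi_1^2\right),
\]
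and $\Pr(T_n=0)\to1/2$.
\end{theorem}

\noindent The two weak limits are Theorem~3.18 of \citet{lawford26}. The last assertion is additional, since weak convergence does not determine the limit of $\Pr(T_n=0)$.

\begin{remark}[Why no localisation is needed]
The improvement at $c$ is $2\langle e,G_c-\Phi\rangle-\|G_c-\Phi\|^2$. As a function of $t$, the second term is only approximately quadratic. Its relative error is non-random and becomes small only as $t\to0$, so an expansion in $t$ requires some control of $\widehat c_n$. As a function of $r_c$, the second term is exactly quadratic. The only error is then in the first term, where it is multiplied by the small quantity $\|e\|$.
\end{remark}

\noindent The behaviour of the estimator, which is Theorem~3.16 of \citet{lawford26}, is no longer an input to the proof. It can be read off afterwards.

\begin{corollary}[Null limit of the estimator]\label{cor:estimator}
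Under the Gaussian null, $\Pr(\widehat c_n=c_0)\to1/2$ and
\[
 \sqrt n\,(\widehat c_n-c_0)\Rightarrow Z_+,\quad Z\sim\N(0,\Omega_{c_0}/H_{c_0}^2).
\]
\end{corollary}

\noindent Because \eqref{eq:main} holds at every $n$, it also controls the approximation error. The limit law has distribution function $\Phi(\sqrt x)$ for $x\ge0$.

\begin{corollary}[Rate of convergence]\label{cor:rate}
Under the Gaussian null,
\[
 \sup_{x\ge0}\bigl|\Pr(\widetilde T_n\le x)-\Phi(\sqrt x)\bigr|=O\bigl(\sqrt{(\ln n)/n}\bigr).
\]
\end{corollary}

\begin{remark}[Local asymptotic power]
Suppose, as in Theorem~3.23 of \citet{lawford26}, that $\sqrt n(\widehat F_n-\Phi)\Rightarrow\mathbb B_\Phi+\eta$ in $\ell^\infty(\R)$, where $\mathbb B_\Phi$ is a $\Phi$-Brownian bridge and $\eta$ is non-random. By continuous mapping, $\varepsilon_n\to_p0$ and $S_n\Rightarrow\N(\delta,1)$, with $\delta=2\langle\eta,\dot G\rangle/\sqrt{\Omega_{c_0}}$. Then \eqref{eq:main} gives $\widetilde T_n\Rightarrow(U+\delta)_+^2$ with $U\sim\N(0,1)$. This recovers that theorem without a contiguity argument.
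\end{remark}

\section{Plug-in location-scale procedures}\label{sec:plugin}

Proposition~\ref{prop:comparison} holds for every $F$, so it applies unchanged to standardised data. Only the scalar score needs further work.

\subsection{Location-scale standardisation and plug-in statistics}

Let the observations be i.i.d.\ $\N(\mu_0,\sigma_0^2)$, and let $a=\Phi^{-1}(3/4)$. In case $\diamond=P$, the estimators $(\widehat\mu,\widehat\sigma)$ are the sample mean and standard deviation. In case $\diamond=R$, they are the sample median and the sample interquartile range divided by $2a$. The standardised data have empirical distribution function $\widehat F_n^\diamond(z)=\widehat F_n(\widehat\mu+\widehat\sigma z)$. Define $T_n^\diamond$ as $T_n$, with $\widehat F_n^\diamond$ in place of $\widehat F_n$. By equivariance, I may take $\mu_0=0$ and $\sigma_0=1$.

Both pairs of estimators are asymptotically linear:
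\begin{equation}\label{eq:linear}
 \sqrt n\,(\widehat\mu,\;\widehat\sigma-1)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\ell_1(Z_i),\,\ell_2(Z_i)\bigr)+o_p(1).
\end{equation}
For $P$, this holds with $\ell_1(w)=w$ and $\ell_2(w)=(w^2-1)/2$, because $\widehat\sigma-1=(\widehat\sigma^2-1)/(\widehat\sigma+1)$. For $R$, I use the theorem of \citet{bahadur66}: for $0<p<1$ and $q=\Phi^{-1}(p)$, the sample $p$-quantile equals $q+\{p-\widehat F_n(q)\}/\phi(q)+o_p(n^{-1/2})$. It gives
\[
 \ell_1(w)=\frac{1/2-\one\{w\le0\}}{\phi(0)},\quad
 \ell_2(w)=\frac{1/2-\one\{-a<w\le a\}}{2a\,\phi(a)}.
\]
In either case, put
\[
 \xi_z(w)=\one\{w\le z\}-\Phi(z)+\{\ell_1(w)+z\,\ell_2(w)\}\,\phi(z).
\]
Define $\Omega_{c_0}^\diamond$ as $\Omega_{c_0}$, with the kernel replaced by $\E[\xi_z(W)\xi_y(W)]$ for $W\sim\N(0,1)$. These are the kernels used by Lawford; they belong to the classical theory of \citet{kac_etal55} and \citet{durbin73}.

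\subsection{Asymptotic theory}

A linearisation in the norm $\|\cdot\|_1$ of $L^1(\nu)$ is sufficient. I prove it by the standard device of monotone bracketing; see, for example, \citet{koul02}.

\begin{lemma}[Effect of standardisation]\label{lem:plugin}
Let $h_n(z)=\sqrt n\,\{\widehat\mu+(\widehat\sigma-1)z\}$. Then
\[
 \bigl\|\sqrt n\,(\widehat F_n^\diamond-\widehat F_n)-h_n\phi\bigr\|_1\to_p0.
\]
\end{lemma}

\begin{theorem}[Null limit of the plug-in statistics]\label{thm:plugin}
Let the observations be i.i.d.\ $\N(\mu_0,\sigma_0^2)$, and let $\diamond\in\{P,R\}$. If $\diamond=R$, suppose also that $\nu(\{z:|z|>a\})>0$. Then $\Omega_{c_0}^\diamond>0$ and
\[
 \widetilde T_n^\diamond=\frac{2H_{c_0}}{\Omega_{c_0}^\diamond}\,T_n^\diamond\Rightarrow\frac12\delta_0+\frac12\chi_1^2.
\]
\end{theorem}

\noindent The extra condition for $R$ follows from Lawford's tail condition on $\nu$, so this contains his Theorem~4.4.

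\section{Conclusion}\label{sec:conclusion}

The null limit of the hypergeometric test follows from an inequality that holds in every sample, together with the central limit theorem for one bounded variable. The inequality comes from indexing the family by its distance from the Gaussian law. It shows that $\widetilde T_n$ is a one-sided score statistic up to a relative error of order $\|\widehat F_n-\Phi\|$.

The argument relies on the criterion being a squared Hilbert norm and on the chord bound \eqref{eq:chord}. It extends to any continuous curve in a Hilbert space that satisfies such a bound at its endpoint, but it does not replace the general theory of constrained estimation. The constant $M$ has not been optimised, so Corollary~\ref{cor:rate} describes an order of magnitude and is not a numerical guarantee for small samples.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
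The series $\phi(zv)=(2\pi)^{-1/2}\sum_{k\ge0}(-z^2/2)^kv^{2k}/k!$ converges uniformly for $v\in[0,1]$. Integrating it term by term, with the beta integral
\[
 \int_0^1v^{2k}(1-v^2)^t\,dv=\frac{\Gamma(k+1/2)\,\Gamma(c-1/2)}{2\,\Gamma(k+c)}
 =\frac{\sqrt\pi\,\Gamma(c-1/2)}{2\,\Gamma(c)}\,\frac{(1/2)_k}{(c)_k},
\]
turns \eqref{eq:euler} into \eqref{eq:family}. At $t=0$, the integral in \eqref{eq:euler} is $\Phi(z)-1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dependence}]
By Lemma~\ref{lem:euler},
\[
 G_c(z)-\Phi(z)=-\int_0^1z\,\phi(zv)\,\{1-e^{-tL(v)}\}\,dv.
\]
Since $|x|\phi(x)\le1$, we have $|z|\phi(zv)\le1/v$. Take $B=\int_0^1\{L(v)+L(v)^2\}\,v^{-1}dv$, which is finite because $L(v)\sim v^2$ at zero and $L$ has a logarithmic singularity at one. Parts (i) and (ii) follow from $|e^{-x}-e^{-y}|\le|x-y|$ and $|e^{-x}-1+x|\le x^2$, for $x,y\ge0$. For (iii), $z\phi(zv)$ has the sign of $z$, $L>0$ on $(0,1)$, and $1-e^{-tL(v)}$ is concave in $t$ and positive for $t>0$.
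\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Since $\dot G$ is bounded and $\nu$ is finite, $J$ is bounded and left-continuous. If $J$ were almost everywhere constant on $I$, it would therefore be constant on $I$. But $I$ contains points $w<w'$, both positive or both negative, with $\nu([w,w'))>0$. By Lemma~\ref{lem:dependence}(iii), $J(w)-J(w')=\int_{[w,w')}\dot G\,d\nu\ne0$. Taking $I=\R$ gives $\Var J(W)>0$. Finally, $J(W)=\int\one\{W\le z\}\,\dot G(z)\,d\nu(z)$, so Fubini's theorem gives $4\Var J(W)=\Omega_{c_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
By Lemma~\ref{lem:dependence}(i), $r_c$ is continuous in $c$. As $r_{c_0}=0$, it takes every value in $[0,r_{c_U}]$. By part (iii), $r_{c_U}>0$, and concavity gives $|G_c-\Phi|\ge t\,|G_{c_U}-\Phi|/(c_U-c_0)$ pointwise. With part (ii), this gives
\begin{equation}\label{eq:two}
 r_c\ge mt,\quad \|G_c-\Phi-t\,\dot G\|\le bt^2,
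\end{equation}
where $m=r_{c_U}/(c_U-c_0)$ and $b=B\,\nu(\R)^{1/2}$. The vectors $t\dot G$ and $r_cu$ lie on the same ray, and by \eqref{eq:two} their lengths differ by at most $bt^2$. Hence
\[
 \|G_c-\Phi-r_cu\|\le2bt^2\le(2b/m^2)\,r_c^2.
\]
Take $M=\max\{2b/m^2,\,1/(2r_{c_U})\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comparison} and Theorem~\ref{thm:main}]
Write
\[
 D(c)=\|F-\Phi\|^2-\|F-G_c\|^2=2\langle e,G_c-\Phi\rangle-r_c^2,
\]
so that $\Delta=\max_{c\in\mathcal C}D(c)\ge0$. By \eqref{eq:chord} and the Cauchy--Schwarz inequality, for all $c\in\mathcal C$,
\begin{equation}\label{eq:parabolas}
 2s\,r_c-(1+\varepsilon)\,r_c^2\;\le\;D(c)\;\le\;2s\,r_c-(1-\varepsilon)\,r_c^2.
\end{equation}
If $\varepsilon<1$, the right side is at most $s_+^2/(1-\varepsilon)$, so $(1-\varepsilon)\Delta\le s_+^2$. If $\varepsilon\ge1$, this inequality is trivial. For the other inequality, note that
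\[
 0\le\frac{s_+}{1+\varepsilon}\le\frac{\|e\|}{1+2M\|e\|}<\frac1{2M}\le r_{c_U}.
\]
So some $c\in\mathcal C$ has $r_c=s_+/(1+\varepsilon)$, and there the left side of \eqref{eq:parabolas} equals $s_+^2/(1+\varepsilon)$. This proves the proposition.

Now take $F=\widehat F_n$ and multiply by $2nH_{c_0}/\Omega_{c_0}=4n\|\dot G\|^2/\Omega_{c_0}$. This gives \eqref{eq:main}. Under the null,
\[
 S_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{J(Z_i)-\E J(W)}{\sqrt{\Var J(W)}}\Rightarrow U\sim\N(0,1)
\]
by Lemma~\ref{lem:variance} and the central limit theorem. Also $\varepsilon_n\to_p0$, because
\begin{equation}\label{eq:meansquare}
 \E\|\widehat F_n-\Phi\|^2=\frac1n\int\Phi(1-\Phi)\,d\nu\le\frac{\nu(\R)}{4n}.
\end{equation}
On the event $\{\varepsilon_n<1\}$, whose probability tends to one, $\widetilde T_n$ lies between $(S_n)_+^2/(1+\varepsilon_n)$ and $(S_n)_+^2/(1-\varepsilon_n)$. By Slutsky's theorem, $\widetilde T_n\Rightarrow U_+^2$, which has law $\frac12\delta_0+\frac12\chi_1^2$. Rescaling gives the limit of $T_n$. On the same event, $T_n=0$ if and only if $S_n\le0$, so $\Pr(T_n=0)\to1/2$.
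\end{proof}

\noindent This completes the proof of the main theorem. The remaining proofs concern its extensions.

\begin{proof}[Proof of Corollary~\ref{cor:estimator}]
Use the notation of Proposition~\ref{prop:comparison} with $F=\widehat F_n$, and write $\widehat r=r_{\widehat c_n}$ and $\widehat t=\widehat c_n-c_0$. If $s>0$, then $\Delta>0$ and $\widehat c_n\ne c_0$. If $s\le0$ and $\varepsilon<1$, then \eqref{eq:two} and \eqref{eq:parabolas} give $D(c)<0$ for all $c>c_0$, and $\widehat c_n=c_0$. Hence $\Pr(\widehat c_n=c_0)\to1/2$.

Since $\|F-G_{\widehat c_n}\|\le\|e\|$, we have $\widehat r\le2\|e\|$; also $\Delta\le\|e\|^2$. By \eqref{eq:parabolas} at $\widehat c_n$ and Proposition~\ref{prop:comparison},
\[
 (\widehat r-s_+)^2\le(\widehat r^{\,2}-2s\,\widehat r)+s_+^2
 \le(\varepsilon\,\widehat r^{\,2}-\Delta)+(1+\varepsilon)\Delta\le5\varepsilon\|e\|^2.
\]
By \eqref{eq:two}, $\bigl|\widehat t\,\|\dot G\|-\widehat r\bigr|\le b\,\widehat t^{\,2}\le M\widehat r^{\,2}/2\le2M\|e\|^2$. As $\|e\|=O_p(n^{-1/2})$ by \eqref{eq:meansquare},
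\[
 \sqrt n\,\widehat t=\frac{\sqrt n\,s_+}{\|\dot G\|}+o_p(1)=\frac{\sqrt{\Omega_{c_0}}}{H_{c_0}}\,(S_n)_++o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart90} states that $\Pr(\sup_z|\widehat F_n(z)-\Phi(z)|>y)\le2e^{-2ny^2}$ for $y>0$. With $d_n=M\sqrt{\nu(\R)(\ln n)/n}$, it gives $\Pr(\varepsilon_n>d_n)\le2/\sqrt n$. Take $n$ so large that $d_n\le1/2$. On $\{\varepsilon_n\le d_n\}$, \eqref{eq:main} shows that, for all $x\ge0$,
\[
 S_n\le\sqrt{(1-d_n)x}\quad\Longrightarrow\quad\widetilde T_n\le x\quad\Longrightarrow\quad S_n\le\sqrt{(1+d_n)x}.
\]
The summands of $S_n$ are bounded and i.i.d., so the Berry--Esseen theorem \citep[Section~XVI.5]{feller71} gives $\sup_y|\Pr(S_n\le y)-\Phi(y)|=O(n^{-1/2})$. Finally, the derivative of $\theta\mapsto\Phi(\sqrt{\theta x})$ lies in $[0,1]$ for $\theta\ge1/2$, because $y\phi(y)\le1$. Hence $|\Phi(\sqrt{(1\pm d_n)x})-\Phi(\sqrt x)|\le d_n$ for all $x\ge0$.
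\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plugin}]
For a continuous function $h$, put
\[
 R_n[h](z)=\sqrt n\,\bigl\{\widehat F_n\bigl(z+h(z)/\sqrt n\bigr)-\widehat F_n(z)\bigr\}-h(z)\phi(z).
\]
The claim is that $\|R_n[h_n]\|_1\to_p0$.

First let $h$ be non-random, with $|h(z)|\le A(1+|z|)$. Write $p_n(z)=\Phi(z+h(z)/\sqrt n)-\Phi(z)$. Up to sign, the term in braces is a binomial proportion with success probability $|p_n(z)|$. Therefore
\[
 \E|R_n[h](z)|\le|p_n(z)|^{1/2}+|\sqrt n\,p_n(z)-h(z)\phi(z)|\to0\quad\text{for each }z.
\]
If $n\ge4A^2$, every $y$ between $z$ and $z+h(z)/\sqrt n$ satisfies $1+|z|\le2(1+|y|)$. Since $(1+|y|)\phi(y)\le1$, the mean value theorem bounds the right side of the display by $1+4A$. Dominated convergence gives $\E\|R_n[h]\|_1\to0$.

Next, $\widehat F_n$ is non-decreasing, so $h^-\le h\le h^+$ implies
\[
 |R_n[h]|\le|R_n[h^-]|+|R_n[h^+]|+(h^+-h^-)\,\phi.
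\]
Fix $A,\delta>0$. The functions $h(z)=\alpha+\beta z$ with $|\alpha|,|\beta|\le A$ are bracketed by finitely many pairs $h^\pm(z)=\alpha_j+\beta_jz\pm\delta(1+|z|)$, each with $(h^+-h^-)\phi\le2\delta$. The supremum of $\|R_n[h]\|_1$ over these functions is thus at most $2\delta\,\nu(\R)+o_p(1)$. As $\delta$ is arbitrary, it is $o_p(1)$. The coefficients of $h_n$ are $O_p(1)$ by \eqref{eq:linear}, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Let $\alpha=\int\phi\,\dot G\,d\nu$ and $\beta=\int z\phi(z)\,\dot G(z)\,d\nu(z)$, and put
\[
 J^\diamond(w)=\int\xi_z(w)\,\dot G(z)\,d\nu(z)=J(w)-\E J(W)+\alpha\,\ell_1(w)+\beta\,\ell_2(w).
\]
Then $\E J^\diamond(W)=0$ and $\Omega_{c_0}^\diamond=4\E[J^\diamond(W)^2]<\infty$. Suppose that $J^\diamond=0$ almost everywhere. In case $P$, $J$ is bounded and $\alpha\ell_1+\beta\ell_2$ is a polynomial, so the polynomial is constant, and $J$ is almost everywhere constant on $\R$. In case $R$, $\ell_1$ and $\ell_2$ are constant on each of $(-\infty,-a)$ and $(a,\infty)$, so $J$ is almost everywhere constant on each. Both conclusions contradict Lemma~\ref{lem:variance}. Hence $\Omega_{c_0}^\diamond>0$.

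Since $\dot G$ is bounded, Lemma~\ref{lem:plugin} and \eqref{eq:linear} give
\[
 \sqrt n\,\langle\widehat F_n^\diamond-\Phi,\dot G\rangle
 =\frac1{\sqrt n}\sum_{i=1}^nJ^\diamond(Z_i)+o_p(1)\Rightarrow\N(0,\Omega_{c_0}^\diamond/4).
\]
By Lemma~\ref{lem:plugin} and \eqref{eq:meansquare}, $\|\widehat F_n^\diamond-\Phi\|^2\le\|\widehat F_n^\diamond-\Phi\|_1\to_p0$. Apply Proposition~\ref{prop:comparison} with $F=\widehat F_n^\diamond$, and conclude by Slutsky's theorem as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Logical dependencies among the main results}\label{app:dependencies}

Table~\ref{tab:deps} gives the inputs to each result. Those in the upper block make up the proof of the main theorem.

\begin{table}[h]
\small
\centering
\caption{Inputs to each result}\label{tab:deps}
\begin{tabular}{lp{5.2cm}p{6.2cm}}
\toprule
Result & Earlier results and their proofs & Standard tools\\
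\midrule
Lemma~\ref{lem:euler} & None & Beta integral\\
Lemma~\ref{lem:dependence} & Lemma~\ref{lem:euler} & Bounds on $e^{-x}$\\
Lemma~\ref{lem:variance} & Lemma~\ref{lem:dependence} & Fubini\\
Lemma~\ref{lem:chord} & Lemma~\ref{lem:dependence} & Intermediate value theorem\\
Proposition~\ref{prop:comparison} & Lemma~\ref{lem:chord} & Cauchy--Schwarz\\
Theorem~\ref{thm:main} & Lemma~\ref{lem:variance}; Proposition~\ref{prop:comparison} & Scalar central limit theorem; Slutsky\\
\midrule
Corollary~\ref{cor:estimator} & Lemma~\ref{lem:chord}; Theorem~\ref{thm:main} & Slutsky\\
Corollary~\ref{cor:rate} & Theorem~\ref{thm:main} & Dvoretzky--Kiefer--Wolfowitz; Berry--Esseen\\
Lemma~\ref{lem:plugin} & Expansion \eqref{eq:linear} & Bahadur (case $R$ only); dominated convergence\\
Theorem~\ref{thm:plugin} & Lemmas~\ref{lem:variance}, \ref{lem:plugin}; Proposition~\ref{prop:comparison} & Scalar central limit theorem; Slutsky\\
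\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem[Andrews(1999)]{andrews99}
D.~W.~K. Andrews. Estimation when a parameter is on a boundary. \emph{Econometrica}, 67:1341--1383, 1999.

\bibitem[Andrews(2001)]{andrews01}
D.~W.~K. Andrews. Testing when a parameter is on the boundary of the maintained hypothesis. \emph{Econometrica}, 69:683--734, 2001.

\bibitem[Bahadur(1966)]{bahadur66}
R.~R. Bahadur. A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37:577--580, 1966.

\bibitem[Chernoff(1954)]{chernoff54}
H.~Chernoff. On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics}, 25:573--578, 1954.

\bibitem[Dacunha-Castelle and Gassiat(1997)]{dacunha_gassiat97}
D.~Dacunha-Castelle and \'E.~Gassiat. Testing in locally conic models, and application to mixture models. \emph{ESAIM: Probability and Statistics}, 1:285--317, 1997.

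\bibitem[Durbin(1973)]{durbin73}
J.~Durbin. Weak convergence of the sample distribution function when parameters are estimated. \emph{Annals of Statistics}, 1:279--290, 1973.

\bibitem[Federer(1959)]{federer59}
H.~Federer. Curvature measures. \emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem[Feller(1971)]{feller71}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, New York, second edition, 1971.

\bibitem[Geyer(1994)]{geyer94}
C.~J. Geyer. On the asymptotics of constrained $M$-estimation. \emph{Annals of Statistics}, 22:1993--2010, 1994.

\bibitem[Hjort and Pollard(1993)]{hjort_pollard93}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Research report, 1993. arXiv:1107.3806.

\bibitem[Kac et~al.(1955)]{kac_etal55}
M.~Kac, J.~Kiefer, and J.~Wolfowitz. On tests of normality and other tests of goodness of fit based on distance methods. \emph{Annals of Mathematical Statistics}, 26:189--211, 1955.

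\bibitem[Koul(2002)]{koul02}
H.~L. Koul. \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}. Springer, New York, second edition, 2002.

\bibitem[Lawford(2026)]{lawford26}
S.~Lawford. Gaussian boundary inference in a hypergeometric heavy-tailed family. arXiv:2609.20393, 2026.

\bibitem[Lee et~al.(2026)]{lee_etal26}
J.~Lee, A.~Bhattacharya, and S.~Subba~Rao. Statistical inference for boundary constrained parameters. arXiv:2610.33321, 2026.

\bibitem[Massart(1990)]{massart90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Millar(1984)]{millar84}
P.~W. Millar. A general approach to the optimality of minimum distance estimators. \emph{Transactions of the American Mathematical Society}, 286:377--418, 1984.

\bibitem[Pollard(1980)]{pollard80}
D.~Pollard. The minimum distance method of testing. \emph{Metrika}, 27:43--70, 1980.

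\bibitem[Self and Liang(1987)]{self_liang87}
S.~G. Self and K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{Journal of the American Statistical Association}, 82:605--610, 1987.

\bibitem[Shapiro(1985)]{shapiro85}
A.~Shapiro. Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika}, 72:133--144, 1985.

\bibitem[Spokoiny(2012)]{spokoiny12}
V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Annals of Statistics}, 40:2877--2909, 2012.

\end{thebibliography}

\end{document}
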